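# Worst-Case Stability in Reservoir Computing with Discontinuous Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a random reservoir is usually predicted from its recurrent kernel, a limit in which the size goes to infinity before time does. The echo state property concerns a fixed network, all of its initial states and unbounded time. We connect the two for every activation with finitely many values, with no added noise and no restriction on the gain. With overwhelming probability over Gaussian weights, all trajectories under all input sequences obey the kernel recursion at all but a small fraction of the times in any long window. For odd monotone activations with a unique stationary variance, the kernel therefore gives the worst-case mean-square distance between trajectories. Sign reservoirs, although chaotic, forget their initial state at the level of every bounded linear readout. Finely rounded erf reservoirs have the uniform echo state property, up to rounding error, throughout the kernel's input-dependent stable region, and lose it beyond the frontier.

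## I. Introduction

Reservoir computing (RC) processes a time series with a large recurrent network whose weights are drawn once at random. Only a linear readout is fitted. This makes sense if the network forgets how it was initialized, a requirement known as the echo state property (ESP) [1], [2].

The classical sufficient condition for the ESP asks that each update be a contraction. It is conservative, and it is never met by a discontinuous activation. Sharper criteria come from mean-field theory [3]–[5] or, equivalently, from the recurrent kernel (RK) [6], [7]. Dong, Börve, Rafayelyan and Unser [8] used the RK to locate the stability frontier of erf reservoirs as a function of the input strength. They also found that sign reservoirs are always chaotic, and noted that such reservoirs are nevertheless trained successfully. The passage from the RK to finite reservoirs was checked numerically.

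The rigorous results we know of fix the horizon [9], [10], assume contraction [7], or treat states chosen independently of the weights [11]. Arbitrary initial states are a real difficulty. For some smooth activations, the expected number of equilibria is already exponentially large while the origin is still stable [12]. Networks with discrete outputs have been studied by mean-field methods [13]–[15] and by simulation [16]. We know of no description of all their trajectories over unbounded time.

In this paper, we give one. For any finite-valued activation and any gain, the RK governs every trajectory of a large fixed reservoir, even when the initial state and the input are chosen with knowledge of the weights. We then return to the two questions raised in [8], discontinuous activations and regularization by the input.

The proof counts states. An initial state carries a bounded amount of information per neuron, which bounds the total departure from Gaussian statistics over the whole future. This leaves open a departure that persists forever, as in a glassy state. We exclude it by turning the persistent component into a large family of periodic orbits of an auxiliary reservoir, and counting again. Relative entropy was used for random asymmetric networks in [17], [9], and cycles of sign networks were counted in [18]. We also use Gaussian conditioning [19] and Furstenberg's passage from finite windows to recurrence [20].

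Section II sets up the model, Section III states the results, and the appendices contain the proofs.

## II. Theoretical Background

### A. Reservoir Computing

*1) Definition.* As in [8], the state $x^{(t)}\in\mathbb R^N$ evolves by

$$x^{(t+1)}=\tfrac1{\sqrt N}f\big(W_rx^{(t)}+W_i\,i^{(t)}\big).\tag{1}$$

The entries of $W_r$ and $W_i$ are independent centered Gaussians of variances $\sigma_r^2>0$ and $\sigma_i^2>0$. Inputs are unit vectors of $\mathbb R^d$, with $d$ fixed. Initial states are arbitrary.

A *step activation* is a nonconstant function $f:\mathbb R\to[-1,1]$ that is constant on each piece of a finite partition of $\mathbb R$ into intervals of positive length. We denote its range by $A$.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for all large $N$. Here $c>0$ may depend on the fixed parameters.

*2) Stability.* Two trajectories $x_1,x_2$ of the same reservoir have a $2\times2$ Gram matrix $G_N^{(t)}$. When they share their input, the stability metric is

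$$L^{(t)}=|x_1^{(t)}-x_2^{(t)}|^2 .$$

### B. Recurrent Kernels

*1) Definition.* Let $G$ be a $2\times2$ positive semidefinite matrix with diagonal entries at most one, and let $\gamma\in[-1,1]$ be the scalar product of the two inputs. The RK update is

$$k(G,\gamma)_{\alpha\beta}=\mathbb E f(\zeta_\alpha)f(\zeta_\beta),\qquad \zeta\sim\mathcal N\Big(0,\ \sigma_r^2G+\sigma_i^2\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix}\Big).$$

It is continuous, because both variances are at least $\sigma_i^2$.

*2) Stability.* Throughout, $\xi$ is a standard Gaussian unless stated otherwise. Diagonal entries are updated by $K_{\rm eq}(x)=\mathbb Ef(\sqrt{\sigma_r^2x+\sigma_i^2}\,\xi)^2$. Our applications use the following assumption.

**(S)** The step activation $f$ is nondecreasing and odd away from its jumps, and $K_{\rm eq}$ has a unique fixed point $a$ in $[0,1]$.

When both diagonal entries equal $a$ and $\gamma=1$, the off-diagonal entry is updated by a map $K_{\rm neq}$ on $[-a,a]$. Let $b$ be its smallest nonnegative fixed point. The RK prediction for the stability metric is

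$$l=2(a-b).$$

It is positive for every $f$ satisfying (S); see Appendix C.

*3) Examples.* The sign function satisfies (S) with $a=1$, and $b$ is the smallest solution in $[0,1]$ of

$$b=\frac2\pi\arcsin\frac{\sigma_r^2b+\sigma_i^2}{\sigma_r^2+\sigma_i^2}.$$

Our second example, $\operatorname{erf}_\eta$, rounds erf to the nearest multiple of $\eta$, where $1/\eta$ is an integer.

## III. Results

### A. Convergence of RC towards RK

Our main result holds in the stable and chaotic regimes alike. It does not require (S).

**Theorem 1.** *Fix a step activation, $\sigma_r$, $\sigma_i$, $d$ and $\varepsilon>0$. There is $T_0$, independent of $N$, such that the following holds w.o.p. For all pairs of initial states, all pairs of input sequences $i,j$, all $s\ge1$ and all $T\ge T_0$,*

$$\frac1T\sum_{t=s}^{s+T-1}\Big\|G_N^{(t+1)}-k\big(G_N^{(t)},\langle i^{(t)},j^{(t)}\rangle\big)\Big\|_F\le\varepsilon .\tag{2}$$

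The weights are drawn once, and neither $s$ nor $T$ is bounded in terms of $N$. The second trajectory may be a time shift of the first, so correlations at all lags are covered. The proof is in Appendices A and B.

It follows that $l$ is the worst-case value of the stability metric.

**Proposition 1.** *Assume (S) and let $\varepsilon>0$. There is $T_0$ such that, w.o.p., for every common input sequence, all initial states, all $s\ge1$ and all $T\ge T_0$,*

$$\frac1T\sum_{t=s}^{s+T-1}L^{(t)}\le l+\varepsilon .$$

*Conversely, fix $T$ and an input sequence. W.o.p., there are initial states with $L^{(t)}\ge l-\varepsilon$ for all $t\le T$.*

### B. Sign activation function

For $\sigma_i\gg\sigma_r$, it is shown in [8] that $l\approx16\sigma_r^2/(\pi^2\sigma_i^2)$. By Proposition 1, this regularization applies to every initial state and every input of a finite reservoir.

A weak input leaves $l$ large. The next result shows that the remaining distance is invisible to the readout. It uses the random inputs of [8].

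**Proposition 2.** *Assume (S) and $d\ge2$, and let $\varepsilon>0$. There is $T_0$ such that, w.o.p. over the weights, for every $T\ge T_0$,*

$$\mathbb E_{i}\Big[\sup_{x_1^{(0)},\,x_2^{(0)}}\ \sup_{|w|\le1}\ \frac1T\sum_{t=1}^T\big\langle w,x_1^{(t)}-x_2^{(t)}\big\rangle^2\Big]\le\varepsilon ,$$

*where the common inputs are i.i.d. and uniform on the sphere.*

Sign reservoirs thus have an ESP for their outputs at every $(\sigma_r,\sigma_i)$. The suprema are inside the expectation, so the readout may be trained on the trajectories themselves. This supports the observation in [8] that step activations remain usable. Related effects were found numerically in [21] and by mean-field theory in [15].

### C. Rounded erf activation function

Let $a_0$ and $l_0$ be the RK quantities for erf itself, and let $l_\eta$ be the value of $l$ for $\operatorname{erf}_\eta$. Set

$$q_0=\sigma_r^2a_0+\sigma_i^2,\qquad \chi=\frac{4\sigma_r^2}{\pi\sqrt{1+4q_0}} .$$

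The frontier of [8] is $\chi=1$. Explicitly, $\chi<1$ if and only if $\sigma_r^2\le\pi/4$ or

$$\sigma_i^2>\frac{4\sigma_r^4}{\pi^2}-\frac14-\frac{2\sigma_r^2}{\pi}\arcsin\frac{16\sigma_r^4-\pi^2}{16\sigma_r^4+\pi^2}.$$

This is the expression that results from Appendix B of [8]. The formula displayed in its Proposition 1 contains misprints.

**Proposition 3.** *For small $\eta$, the activation $\operatorname{erf}_\eta$ satisfies (S), and $l_\eta\to l_0$ as $\eta\to0$.*

- *If $\chi<1$, there is $C$ such that every sufficiently small $\eta$ admits a $T_0$ with the following property. W.o.p., $L^{(t)}\le C\eta^2$ for all $t\ge T_0$, all common input sequences and all initial states.*
- *If $\chi>1$, then $l_0>0$. For small $\eta$, any fixed $T$ and any fixed input sequence, w.o.p. some initial states have $L^{(t)}\ge l_0/2$ for all $t\le T$.*

The first statement involves no time average. It holds for arbitrarily large $\sigma_r$ when the input is strong enough, whereas the contraction condition for erf requires $\sigma_r<\sqrt\pi/4$.

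## IV. Discussion

For reservoirs with finitely many output levels, the RK describes the worst case as well as the typical one. Its frontier is the threshold for forgetting, up to rounding error, in a time independent of $N$. Beyond that frontier, bounded readouts still forget the initial state under random inputs.

The results have limits. The proof of Theorem 1 uses compactness and gives no explicit $T_0$. The precision and the input dimension are fixed as $N$ grows, so we do not settle the ESP of the unrounded erf reservoir. The lower bounds concern fixed horizons and do not exclude merging at times that grow with $N$. Non-Gaussian weights and leaky neurons would need further arguments.

## References

[1] H. Jaeger, "The 'echo state' approach to analysing and training recurrent neural networks," GMD Report 148, 2001.

[2] I. B. Yildiz, H. Jaeger, S. J. Kiebel, "Re-visiting the echo state property," *Neural Networks* 35, 2012.

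[3] L. Molgedey, J. Schuchhardt, H. G. Schuster, "Suppressing chaos in neural networks by noise," *Phys. Rev. Lett.* 69, 1992.

[4] M. Massar, S. Massar, "Mean-field theory of echo state networks," *Phys. Rev. E* 87, 2013.

[5] G. Wainrib, M. Galtier, "A local echo state property through the largest Lyapunov exponent," *Neural Networks* 76, 2016.

[6] M. Hermans, B. Schrauwen, "Recurrent kernel machines: computing with infinite echo state networks," *Neural Comput.* 24, 2012.

[7] J. Dong, R. Ohana, M. Rafayelyan, F. Krzakala, "Reservoir computing meets recurrent kernels and structured transforms," NeurIPS, 2020.

[8] J. Dong, E. Börve, M. Rafayelyan, M. Unser, "Asymptotic stability in reservoir computing," arXiv:2206.03854.

[9] O. Moynot, M. Samuelides, "Large deviations and mean-field theory for asymmetric random recurrent neural networks," *Probab. Theory Relat. Fields* 123, 2002.

[10] G. Yang, "Tensor programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes," NeurIPS, 2019.

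[11] B. Zhang, D. J. Miller, Y. Wang, "Nonlinear system modeling with random matrices: echo state networks revisited," *IEEE Trans. Neural Netw. Learn. Syst.* 23, 2012.

[12] J. Touboul, "On the number of equilibria of random recurrent neural networks," arXiv:2612.43803.

[13] N. Bertschinger, T. Natschläger, "Real-time computation at the edge of chaos in recurrent neural networks," *Neural Comput.* 16, 2004.

[14] C. Keup, T. Kühn, D. Dahmen, M. Helias, "Transient chaotic dimensionality expansion by recurrent networks," *Phys. Rev. X* 11, 2021.

[15] J. Bauer, C. Keup, J. Kadmon, M. Helias, "Discrete signaling mediates chaotic regularization in recurrent neural networks," arXiv:2606.04426.

[16] R. Chipera, J. Du, I. Tsapara, "Fractal and chaotic activation functions in echo state networks," arXiv:2512.14675.

[17] G. Ben Arous, A. Guionnet, "Large deviations for Langevin spin glass dynamics," *Probab. Theory Relat. Fields* 102, 1995.

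[18] S. Hwang et al., "On the number of limit cycles in asymmetric neural networks," *J. Stat. Mech.*, 2019.

[19] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.* 325, 2014.

[20] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton, 1981.

[21] T. Lymburn et al., "Consistency in echo-state networks," *Chaos* 29, 2019.

## Appendix A. Preliminary results

We work with $y=\sqrt N x$ and the normalized norm $\|y\|^2=N^{-1}\sum_jy_j^2$. For $z=(y,u)\in\mathbb R^N\times\mathbb R^d$, put

$$\|z\|^2=\sigma_r^2\|y\|^2+\sigma_i^2|u|^2,\qquad \Gamma_Nz=N^{-1/2}W_ry+W_iu .$$

We call $\Gamma_Nz$ the *field* of $z$. Its coordinates are independent copies of a centered Gaussian process with covariance $\langle z,z'\rangle$. W.o.p., $\|\Gamma_N\|\le3$.

### A. Counting

A *test* is a continuous function $\psi$ on $B\times[-\infty,\infty]^M$, where $B$ is a product of $M$ finite subsets of $A\cup\mathbb Q$. Consider an array $Y\in B^N$ with columns $y_1,\dots,y_M$, and unit inputs $u_1,\dots,u_M$. Let $H$ be the array of their fields and $Q$ the Gram matrix of the $(y_m,u_m)$. Denoting rows by $Y_j,H_j$, define

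$$\operatorname{Av}\psi=\frac1N\sum_j\psi(Y_j,H_j),\qquad \Lambda_\psi(Q)=\log\sum_{y\in B}\mathbb E_{\zeta\sim\mathcal N(0,Q)}e^{\psi(y,\zeta)},$$

$$S_\psi=\sum_{Y\in B^N}\sup_u\exp\big(N(\operatorname{Av}\psi-\Lambda_\psi(Q))\big).$$

**Lemma 1.** *For each test and each $\theta>0$, w.o.p. $S_\psi\le e^{\theta N}$.*

*Proof.* Fix $u$. The matrix $Q$ depends only on the empirical law of the rows of $Y$, which takes at most $(N+1)^{|B|}$ values. For fixed $Y$, the rows of $H$ are i.i.d. $\mathcal N(0,Q)$. Summing $\prod_j\mathbb Ee^{\psi(Y_j,\zeta)}$ over the arrays with a given empirical law gives at most $e^{N\Lambda_\psi(Q)}$. Without the supremum, the expectation of $S_\psi$ is therefore at most $(N+1)^{|B|}$.

When $\|\Gamma_N\|\le3$, both $\operatorname{Av}\psi$ and $\Lambda_\psi(Q)$ are continuous in $u$, uniformly in $N$ and $Y$. We may thus restrict $u$ to a net of size independent of $N$, at a cost $e^{\theta N/2}$. Markov's inequality concludes. ∎

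Call a deterministic sequence of weights, with $N\to\infty$, *regular* if $\|\Gamma_N\|\le3$ and $\limsup N^{-1}\log S_\psi\le0$ for every test. It suffices to check a countable dense family of tests, since $|\log S_\psi-\log S_{\psi'}|\le2N\|\psi-\psi'\|_\infty$.

Along a regular sequence, let $Y$ be a random array with probability mass function $P$. Then, with probability tending to one,

$$\operatorname{Av}\psi\le\Lambda_\psi(Q)+N^{-1}\log P(Y)+o(1).\tag{3}$$

Indeed, $\exp(N(\operatorname{Av}\psi-\Lambda_\psi(Q)))/P(Y)$ has mean at most $S_\psi$.

### B. Weak limits

**Lemma 2.** *Let $\mathcal Z$ be a bounded countable set of vectors of norm at least $\sigma_i$ in a Hilbert space. Let $\Gamma$ be a bounded linear map from its closed span to $L^2(\mu)$. Suppose that the law of $(\Gamma Z)_{Z\in\mathcal Z}$ is absolutely continuous with respect to the centered Gaussian law with covariance $\langle Z,Z'\rangle$.*

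*Let $Z_n=(Z_n^1,Z_n^2)\in\mathcal Z^2$ converge weakly to $z$, with $\operatorname{Gram}(Z_n-z)\to V$. Let $\phi$ be bounded and continuous outside finitely many lines parallel to the axes. Then, weakly in $L^2(\mu)$,*

$$\phi(\Gamma Z_n)\rightharpoonup\mathbb E_{\xi\sim\mathcal N(0,V)}\,\phi(\Gamma z+\xi).$$

*Proof.* Work first under the Gaussian law. Jointly with any finitely many of the $\Gamma Z$, the pair $\Gamma Z_n$ converges in distribution to $\Gamma z+\xi$ with $\xi$ independent, because the covariances converge. Almost surely, $\phi$ is continuous at this limit. The convergence therefore holds against bounded continuous cylinder functions, and hence against all integrable functions.

A function in $L^2(\mu)$, conditioned on the family $(\Gamma Z)$ and multiplied by the density, is such an integrable function. Finally, $\Gamma z$ is the same variable under both laws, being a limit in probability of finite linear combinations. ∎

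### C. Gaussian smoothing

Write $f_v(g)=\mathbb Ef(g+\sqrt v\,\xi)$ and $D=1/(16|A|^2)$.

**Lemma 3.** *For $g\in\mathbb R$, $v>0$ and $0\le r\le1/2$, the variable $f_{(1-r)v}(g+\sqrt{rv}\,\xi)$ has mean $f_v(g)$ and variance at most*

$$(1-D)\,r\operatorname{Var}f(g+\sqrt v\,\xi).$$

*Proof.* Let $c_n$ be the normalized Hermite coefficients of $X=f(g+\sqrt v\,\xi)$. By Mehler's formula, the variable in question has coefficients $r^{n/2}c_n$.

The variable $\mathbb E[\xi|X]$ takes at most $|A|$ values. With probability at least $1/2$, $\xi$ is at distance at least $1/(2|A|)$ from all of them. Hence $\operatorname{Var}\mathbb E[\xi|X]\le1-2D$, and Cauchy–Schwarz gives $c_1^2\le(1-2D)\operatorname{Var}X$. It follows that

$$\sum_{n\ge1}r^nc_n^2\le r\big(c_1^2+\tfrac12(\operatorname{Var}X-c_1^2)\big)\le(1-D)\,r\operatorname{Var}X.\qquad∎$$

### D. Fixed horizons

We recall Gaussian conditioning [19]. Suppose that each of $z_1,\dots,z_n$ is a function of the fields of its predecessors and of independent randomness. Gram–Schmidt orthogonalization gives

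$$\Gamma_Nz_m=\Xi\alpha_m,\tag{4}$$

where $\Xi$ is an $N\times n$ standard Gaussian matrix. The random vectors $\alpha_m\in\mathbb R^n$ have the same Gram matrix as the $z_m$.

The Vapnik–Chervonenkis inequality gives a law of large numbers for $f(\langle\Xi_j,\alpha\rangle)f(\langle\Xi_j,\alpha'\rangle)$, uniform in $\alpha,\alpha'$, with exponential tails. This also covers erf, which is a mixture of step functions. So for fixed initial states, inputs and horizon, the Gram matrices are w.o.p. arbitrarily close to the RK iterates.

## Appendix B. Proof of Theorem 1

We call the summand in (2) the *defect*. It is at most 4. Suppose that the theorem fails for some $\varepsilon$.

### A. A limiting pair of trajectories

Consider the event that $\|\Gamma_N\|\le3$ and $S_\psi\le e^{N/n}$ for the first $n$ tests of a countable dense family. It holds w.o.p. So for each $n$, it contains weights with $N\ge n$ that violate (2) on a window of length $T\ge n$. These weights form a regular sequence.

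Each such window contains a time from which all averages of the defect, over lengths up to $\varepsilon T/8$, exceed $\varepsilon/2$. Otherwise the window would split into blocks of average at most $\varepsilon/2$ and a remainder of length at most $\varepsilon T/8$. Take this time as the origin.

Denote the states, inputs and fields by $y_t^\alpha,u_t^\alpha,h_t^\alpha$, for $\alpha=1,2$ and $t\ge0$. Along a subsequence, the inputs converge, and we keep the same notation for their limits. The joint empirical law of the states and fields also converges in finite-dimensional distributions. Let $\mu$ be the limit, with coordinate variables $Y_t^\alpha,H_t^\alpha$.

Put $Z_t^\alpha=(Y_t^\alpha,u_t^\alpha)\in L^2(\mu)\times\mathbb R^d$, with the norm weighted as before. By Fatou's lemma, $\Gamma Z_t^\alpha=H_t^\alpha$ defines an operator of norm at most 3 on their closed span. The Gram matrices $G_t$ of $(Y_t^1,Y_t^2)$ have average defect at least $\varepsilon/2$ on every initial segment.

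For $y\in A$ and $0<\theta<1$, let

$$w_\theta(y,h)=\max\{\theta,\ 1-\operatorname{dist}(h,f^{-1}(y))/\theta\}.$$

Apply (3) to the deterministic array of states up to time $n$, with

$$\psi=\phi(h)+\sum_{\alpha,\ t<n}\log w_\theta(y_{t+1}^\alpha,h_t^\alpha).\tag{5}$$

The sum vanishes on the trajectories. Moreover, $\sum_yw_\theta(y,h)\to1$ almost everywhere as $\theta\to0$. Only the two initial values remain to be summed over, so

$$\mathbb E_\mu\phi(H)\le2\log|A|+\log\mathbb Ee^{\phi(\zeta)},\tag{6}$$

where $\zeta$ is centered Gaussian with covariance $\operatorname{Gram}(Z)$.

By the Donsker–Varadhan formula, the relative entropy of $H$ with respect to $\zeta$ is at most $2\log|A|$ for every $n$. The same bound holds for the infinite family, so Lemma 2 applies. In particular, $H_t^\alpha$ has no atoms, and $Y_{t+1}^\alpha=f(H_t^\alpha)$ almost surely.

### B. A recurrent mean trajectory

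Give the unit ball of the separable space $L^2(\mu)$ its weak topology. The sequence $(Y_t^1,Y_t^2,u_t^1,u_t^2,G_t)_{t\ge0}$ is then a point of a compact metrizable sequence space. The empirical measures of its shifts have a shift-invariant limit point. This measure is supported on limits of shifts by times tending to infinity. Under it, the defect at time zero has mean at least $\varepsilon/2$.

The weak and norm topologies have the same Borel sets, so Poincaré recurrence holds in norm. We can therefore choose $t_n\to\infty$ such that, for all $t\ge0$,

$$Z^\alpha_{t_n+t}\rightharpoonup z_t^\alpha=(m_t^\alpha,\bar u_t^\alpha),\qquad G_{t_n+t}\to\bar G_t,$$

and such that

$$\bar G_1\ne k(\bar G_0,\langle\bar u_0^1,\bar u_0^2\rangle),\qquad \liminf_{T\to\infty}\|m_T^\alpha-m_0^\alpha\|=0\quad(\alpha=1,2).\tag{7}$$

Put $g_t^\alpha=\Gamma z_t^\alpha$. The Gram matrix of $Z_{t_n+t}-z_t$ tends to $V_t=\sigma_r^2(\bar G_t-\operatorname{Gram}(m_t))$, whose diagonal entries we call $v_t^\alpha$. Lemma 2 gives

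$$(\bar G_{t+1})_{\alpha\beta}=\mathbb E_\mu\mathbb E_{\xi\sim\mathcal N(0,V_t)}f(g_t^\alpha+\xi^\alpha)f(g_t^\beta+\xi^\beta),\tag{8}$$

and, for each $\alpha$,

$$m_{t+1}=f_{v_t}(g_t),\qquad v_{t+1}=\sigma_r^2\,\mathbb E_\mu\operatorname{Var}_\xi f(g_t+\sqrt{v_t}\,\xi).\tag{9}$$

We will show that $(g_0^1,g_0^2)$ is centered Gaussian with covariance $\operatorname{Gram}(z_0)$. Then (8) at $t=0$ contradicts (7), and the theorem follows.

By Mazur's lemma, each $z_t^\alpha$ is a norm limit of convex combinations of the $Z_s^\alpha$. Form the same combinations at finite $N$, improving them slowly with $N$. This gives vectors $m_t^{\alpha,N}\in[-1,1]^N$ whose empirical law, jointly with the fields of $(m_t^{\alpha,N},\bar u_t^\alpha)$ and with the true trajectories and their fields, converges to the law of $(m,g,Y,H)$.

### C. Cycles

Fix $\alpha$ and omit it. A *$\theta$-cycle* consists of:

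- a period $T$ and probability kernels $\pi_t(\cdot|h)$, $t\in\mathbb Z/T\mathbb Z$, on finite subsets of $A\cup\mathbb Q$, which are positive and continuous in $h\in[-\infty,\infty]$;
- for each $N$, unit inputs $u_0,\dots,u_{T-1}$ and a random array $Y=(y_0,\dots,y_{T-1})$ with mass function $P$ and fields $h_t$.

We require that, with probability tending to one,

$$\|(y_0,u_0)-(m_0^N,\bar u_0)\|\le\theta,\qquad \frac1N\log P(Y)\le\operatorname{Av}\sum_{t\in\mathbb Z/T\mathbb Z}\log\pi_t(y_{t+1}|h_t)+\theta.\tag{10}$$

Suppose that both values of $\alpha$ admit $\theta$-cycles for every $\theta>0$. Sample the two cycles independently. Apply (3) with $\psi$ equal to $\phi(h_0^1,h_0^2)$ plus the two sums of log-kernels.

Because the indices are cyclic, every state variable is the output of exactly one kernel. For fixed fields, the product of the kernels sums to one, so $\Lambda_\psi=\log\mathbb Ee^{\phi}$. Letting $N\to\infty$ and then $\theta\to0$ gives

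$$\mathbb E_\mu\phi(g_0^1,g_0^2)\le\log\mathbb Ee^{\phi(\zeta)},\qquad\zeta\sim\mathcal N(0,\operatorname{Gram}(z_0)).$$

This holds for all $\phi$, so the relative entropy vanishes, as required. It remains to construct the cycles.

### D. The case $v_0=0$

Here $Z_{t_n}\to z_0$ in norm. Choose $\kappa>0$ with $-\log(1-\kappa)<\theta/4$. Then choose $s<s'$ among the $t_n$ such that

$$\|Z_s-z_0\|<\theta,\qquad \mu(Y_s\ne Y_{s'})\log(|A|/\kappa)<\theta/4 .$$

This is possible because the $Y_t$ take values in the finite set $A$.

Take as array the true trajectory from time $s$ to time $s'-1$, so that $P=1$. Let $\pi$ be $w_\tau$ normalized to a probability kernel. Use $\pi$ at all steps but the last, and $(1-\kappa)\pi+\kappa/|A|$ at the last.

As $\tau\to0$, the $\mu$-mean of minus the log-kernel tends to zero at each ordinary step. At the last step, its limit is below $\theta/2$. Thus (10) holds for small $\tau$.

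### E. The case $v_0>0$

By (9), $v_t>0$ for all $t$. We surround the mean trajectory by a small random perturbation, and smooth the activation just enough to preserve its mean.

For $m\in[-1,1]$, let $b_J(\cdot|m)$ be the law of the average of $J$ independent $\{\pm2\}$-valued variables of mean $m$. Its variance is $(4-m^2)/J$, and $\log b_J(y|m)$ is $J$-Lipschitz in $m$.

Choose $J$ with $4\sigma_r^2/J\le\min(v_0/4,\theta^2/2)$. By (7), we can then choose $T\ge2$ with

$$J\big(\|m_T-m_0\|+(1-D)^{T/2}\big)<\theta.\tag{11}$$

For an integer $J'$, define recursively

$$\delta_0=\sigma_r^2\,\mathbb E_\mu\frac{4-m_0^2}{J},\qquad F_t=f_{v_t-\delta_t},\qquad X_t=F_t(g_t+\sqrt{\delta_t}\,\xi),$$

$$\delta_{t+1}=\sigma_r^2\,\mathbb E_\mu\Big[\operatorname{Var}_\xi X_t+\frac{4-\mathbb E_\xi X_t^2}{J'}\Big].$$

Put $r_t=\delta_t/v_t$, so that $r_0\le1/4$. As long as $r_t\le1/2$, Lemma 3 and (9) give

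$$\mathbb E_\xi X_t=m_{t+1},\qquad r_{t+1}\le(1-D)r_t+\frac{4\sigma_r^2}{J'v_{t+1}} .$$

Fix $J'$ so large that $r_t\le(1-D)^t/2$ for all $t\le T$. Since $v_T\le\sigma_r^2$, we also get

$$\mathbb E_\mu\operatorname{Var}_\xi X_{T-1}\le\tfrac12(1-D)^T.\tag{12}$$

Using the inputs $\bar u_t$, sample coordinatewise

$$y_0\sim b_J(\cdot|m_0^N),\qquad y_{t+1}\sim b_{J'}(\cdot|F_t(h_t))\quad(0\le t\le T-2).$$

Take these transitions as $\pi_0,\dots,\pi_{T-2}$, and close the cycle with $\pi_{T-1}(\cdot|h)=b_J(\cdot|F_{T-1}(h))$.

The first condition in (10) follows from the law of large numbers. In the second, all terms cancel except those involving the law of $y_0$. Their difference is at most $J\|m_0^N-F_{T-1}(h_{T-1})\|$. By (11), it suffices to show that, with probability tending to one,

$$\|F_{T-1}(h_{T-1})-m_T^N\|^2\le(1-D)^T.\tag{13}$$

### F. Proof of (13)

Since $m_0^N$ depends on the weights, we cannot use (4). We count many copies at once instead.

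Suppose that (13) fails with probability at least $p>0$ along a subsequence. Sample independent copies $y_t^{[\nu]}$, $\nu\ge1$, of the array, with the same weights. For each fixed $\nu_0$, the first $\nu_0$ copies all fail with probability at least $p^{\nu_0}$.

Below we use countably many instances of (3) and of the conditional law of large numbers. Each holds with probability tending to one. A diagonal argument therefore selects realizations in which each copy fails for large $N$ and all these statements hold asymptotically. Along a further subsequence, the joint empirical law converges to an extension of $\mu$. We denote the new variables by $Y_t^{[\nu]},H_t^{[\nu]}$. The operator $\Gamma$ extends to the vectors $(Y_t^{[\nu]},\bar u_t)$ as before.

Apply (3) to the two true trajectories up to time $n$, together with $\nu_0$ copies. Let $\hat m$ be a convex combination of the true states up to time $n$. Use the test (5), with $\phi$ now depending on all the fields, and add

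$$\sum_{\nu\le\nu_0}\Big[\log b_J(y_0^{[\nu]}|\hat m)+\sum_{t\le T-2}\log b_{J'}\big(y^{[\nu]}_{t+1}\big|F_t(h_t^{[\nu]})\big)\Big].$$

The added kernels sum to one in $\Lambda_\psi$. They cancel $N^{-1}\log P(Y)$ up to an error $\nu_0J\|\hat m-m_0^N\|$. After $N\to\infty$, this error can be made arbitrarily small by increasing $n$ and choosing $\hat m$ suitably.

Hence (6) holds for the enlarged family, with the same constant $2\log|A|$ for every $\nu_0$. Lemma 2 therefore applies to the limit $\nu\to\infty$.

We claim that, for $t\le T-1$ and as $\nu\to\infty$,

$$Y_t^{[\nu]}\rightharpoonup m_t,\qquad\sigma_r^2\|Y_t^{[\nu]}-m_t\|^2\to\delta_t .$$

For $t=0$, the law of large numbers shows that the differences $Y_0^{[\nu]}-m_0$ are mutually orthogonal and have the stated norm.

Assume the claim at time $t$. Lemma 2, applied to $F_t$ and $F_t^2$, gives

$$F_t(H_t^{[\nu]})\rightharpoonup m_{t+1},\qquad\|F_t(H_t^{[\nu]})-m_{t+1}\|^2\to\mathbb E_\mu\operatorname{Var}_\xi X_t.\tag{14}$$

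For $t\le T-2$, consider the sampling errors $Y_{t+1}^{[\nu]}-F_t(H_t^{[\nu]})$. By the conditional law of large numbers, they are mutually orthogonal, and each is orthogonal to $F_t(H_t^{[\nu]})-m_{t+1}$. Their squared norms equal $\mathbb E(4-F_t(H_t^{[\nu]})^2)/J'$. They tend weakly to zero, and the definition of $\delta_{t+1}$ gives the claim at time $t+1$.

At $t=T-1$, (14) and (12) contradict the failure of every copy. This proves (13), and with it Theorem 1. ∎

## Appendix C. Proofs of Propositions 1 and 2

Under (S), $K_{\rm eq}$ is continuous and nondecreasing with a unique fixed point. Its iterates therefore converge to $a$ uniformly on $[0,1]$. Theorem 1, Markov's inequality and the uniform continuity of $k$ then give the following statement.

**(∗)** Fix an integer $p$ and $\varepsilon'>0$. W.o.p., in every sufficiently long window of every pair of trajectories, all but a fraction $\varepsilon'$ of the times $t$ have this property: $G_N^{(t)}$ is within $\varepsilon'$ of the result of $p$ RK steps, driven by the last $p$ inputs and started from some matrix with diagonal $(a,a)$.

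Put $q=\sigma_r^2a+\sigma_i^2$. At diagonal $(a,a)$, Mehler's formula gives the off-diagonal update

$$c\mapsto\sum_{n\text{ odd}}\beta_n\Big(\frac{\sigma_r^2c+\sigma_i^2\gamma}{q}\Big)^n,\qquad\beta_n\ge0,\quad\sum_n\beta_n=a.\tag{15}$$

Since $f$ has a jump, $\sum_nn\beta_n=\infty$. So $K_{\rm neq}$ has infinite slope at its fixed point $a$. As $K_{\rm neq}(0)>0$, it follows that $b<a$.

### A. Proposition 1

The map $K_{\rm neq}$ is nondecreasing, and $K_{\rm neq}(c)>c$ on $[0,b)$. For $c<0$, (15) gives

$$K_{\rm neq}(c)\ge a\min\{0,(\sigma_r^2c+\sigma_i^2)/q\}>c.$$

Thus the iterates started from $-a$ increase to $b$, and they bound all other iterates from below. The upper bound follows from (∗) with $p$ large.

For the converse, take two deterministic orthogonal initial states of squared norm $a$. Their RK overlaps never exceed $b$, and Appendix A-D applies. ∎

### B. Proposition 2

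In the variable $c/a$, the update (15) is the affine map

$$z\mapsto\lambda z+(1-\lambda)\gamma,\qquad\lambda=\sigma_r^2a/q<1,$$

followed by a holomorphic self-map of the unit disk. By the Schwarz–Pick lemma, it does not increase the distance $|z-z'|/|1-z\bar z'|$.

If $|\gamma|\le1/2$, the affine map takes values in the disk of radius $R=(1+\lambda)/2$. Multiplication by $R$ contracts this distance by the factor $\kappa=2R/(1+R^2)<1$. After a sequence of updates that includes $n$ such steps, any two overlaps thus differ by at most $2\kappa^n$. The endpoints $\pm a$ are covered by continuity.

Let $e_t=x_1^{(t)}-x_2^{(t)}$. Let $n(s,t)$ count the indices $1\le j\le p$ with $|\langle i^{(s-j)},i^{(t-j)}\rangle|\le1/2$. At each lag $t-s$, apply (∗) to the four pairs $(x_\alpha^{(s)},x_\beta^{(t)})$. All four see the same input correlations, so

$$|\langle e_s,e_t\rangle|\le4\kappa^{n(s,t)}+4\varepsilon'$$

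outside a fraction $O(\varepsilon')$ of the pairs $s,t\le T$. This holds for all large $T$, uniformly in the inputs and initial states.

For $d\ge2$, two independent uniform unit vectors have scalar product in $[-1/2,1/2]$ with probability at least $1/3$. Hence $\mathbb E\kappa^{n(s,t)}\le(1-(1-\kappa)/3)^p$ when $|s-t|\ge p$. Finally,

$$\sup_{|w|\le1}\frac1T\sum_t\langle w,e_t\rangle^2\le\Big(\frac1{T^2}\sum_{s,t}\langle e_s,e_t\rangle^2\Big)^{1/2}.$$

Take expectations, with $p$ large, $\varepsilon'$ small and then $T$ large. ∎

## Appendix D. Technical results for $f=\operatorname{erf}_\eta$

### A. Study of the kernel

We use two facts about erf from [8, Appendix B]. The map $K_{\rm eq}$ is strictly concave, is positive at zero, and has a unique fixed point $a_0$. The map $K_{\rm neq}$ is strictly convex on $[0,a_0]$, is positive at zero, and has slope $\chi$ at $a_0$.

As $\eta\to0$, the rounded $K_{\rm eq}$ converges in $C^1[0,1]$, since the derivative can be placed on the Gaussian density. The limit has slope less than one at $a_0$. This proves (S) for small $\eta$.

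The rounded $K_{\rm neq}$ converges uniformly. If $\chi\le1$, the limit lies strictly above the diagonal on $[0,a_0)$. If $\chi>1$, it crosses the diagonal at a single point below $a_0$. In both cases $l_\eta\to l_0$, and $l_0>0$ exactly when $\chi>1$. The second item of Proposition 3 now follows from Proposition 1.

### B. Local contraction

Assume $\chi<1$. Let $\Phi_{s,t}$ be the flow of the unrounded reservoir in the variable $y$. Let $y_*$ be the constant vector with entries $\sqrt{a_0}$, and put $R_t=\Phi_{t-n,t}(y_*)$.

**Lemma 4.** *There are an integer $p$ and $\rho>0$ with the following property. For each fixed $n$, w.o.p., for all inputs and all $t\ge n$, the map $\Phi_{t,t+p}$ is $\frac12$-Lipschitz on the ball of radius $\rho$ around $R_t$.*

*Proof.* Only $n+p$ inputs are involved, so take $t=n$. Fix these inputs for now. Let $h_s$ be the fields of the trajectory started from $y_*$. Put $W=N^{-1/2}W_r$ and $D_s=\operatorname{diag}\operatorname{erf}'(h_s)$. Let $\mathcal E$ be the event that the variances $\|(y_s,u_s)\|^2$ along this trajectory lie in a small fixed neighborhood of $q_0$. It holds w.o.p. by Appendix A-D.

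Fix deterministic diagonal matrices $\Delta_s$ with entries in $[-2,2]$, each with at most $\beta N$ nonzero entries. Set

$$\mathcal J=(D_{n+p-1}+\Delta_{n+p-1})W\cdots(D_n+\Delta_n)W .$$

Choose $\sqrt\chi<\lambda_1<\lambda<1$. Propagate an independent uniform unit vector $e$ through these factors, and let $e_s$ be its normalized iterates. By (4), $h_s=\Xi\alpha$ and $We_s=\Xi\alpha'$. Here $|\alpha'|=\sigma_r$, and $|\alpha|^2$ is close to $q_0$ on $\mathcal E$.

For deterministic $\alpha,\alpha'$ of these norms,

$$\mathbb E\big[\operatorname{erf}'(\langle\Xi_j,\alpha\rangle)^2\langle\Xi_j,\alpha'\rangle^2\big]\le\sigma_r^2\,\mathbb E\operatorname{erf}'(\langle\Xi_j,\alpha\rangle)^2<\lambda_1^2 .$$

The first inequality holds because $\operatorname{erf}'(h)^2$ decreases with $|h|$. The second holds because the middle expression equals $\chi$ when $|\alpha|^2=q_0$.

For small $\beta$, Chernoff bounds show that each of the events

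$$\|D_sWe_s\|>\lambda_1,\qquad\|\Delta_sWe_s\|>\lambda-\lambda_1$$

has exponentially small probability, at a rate independent of $n$ and $p$. To allow random $\alpha,\alpha'$, cover their compact range by finitely many small sets, and replace each summand by its supremum over a set. By dominated convergence, the exponential moments change arbitrarily little. The number of sets does not depend on $N$. Hence, for large $N$,

$$\mathbb P(\|\mathcal Je\|>\lambda^p,\ \mathcal E)\le e^{-IN},$$

with $I>0$ independent of $n$ and $p$.

Fix $0<\kappa\le1/2$ with $\kappa^2\le I/2$, and then $p$ with $\lambda^p\le\kappa/4$. The vector $e$ has a component of size at least $\kappa$ along the top right singular vector of $\mathcal J$ with probability at least $e^{-\kappa^2N}$. Therefore

$$\mathbb P(\|\mathcal J\|>1/4,\ \mathcal E)\le e^{-IN/2}.\tag{16}$$

Now suppose $\|\Gamma_N\|\le3$. Consider any point of the ball, for any inputs sufficiently near the fixed ones. The Jacobian there has the form of $\mathcal J$, with perturbations whose diagonals have normalized norm at most $C_p\rho$.

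Round their entries towards zero on a grid of mesh $\tau=\tau(p)$, chosen so that the product changes by at most $1/4$ in operator norm. Each rounded matrix has at most $(C_p\rho/\tau)^2N$ nonzero entries. For small $\rho$, this is at most $\beta N$, and there are at most $e^{IN/4}$ choices of rounded matrices. A union bound in (16) over these choices, and over a finite net of inputs, proves the lemma. ∎

### C. Global forgetting

For erf, Cauchy–Schwarz gives $K_{\rm neq}'\le\chi$ on $[-a_0,a_0]$. Each RK step therefore multiplies the squared distance by at most $\chi$. By Appendix A-D and a finite net of inputs, we can fix $n$ so large that w.o.p., for all inputs,

$$\|\Phi_{t-n-j,t}(y_*)-R_t\|\le\rho/8\qquad(0\le j\le p,\ t\ge n+j).\tag{17}$$

Over $p$ steps, a rounded trajectory departs from the unrounded flow by at most $C_1\eta$, where $C_1$ does not depend on $N$ or $\eta$. Take $C_1\eta\le\rho/8$. If $\|y_t-R_t\|\le\rho$, then Lemma 4 and (17) give

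$$\|y_{t+p}-R_{t+p}\|\le\tfrac12\|y_t-R_t\|+\rho/4.\tag{18}$$

Let $y'$ be the rounded trajectory started from $y_*$. For small $\eta$, (17) gives $\|y'_t-R_t\|\le\rho/2$ for $n\le t<n+p$. By (18), this bound persists for all $t\ge n$.

Take $\eta$ so small that $l_\eta<\rho^2/8$. By Proposition 1, every trajectory $y$ with the same input satisfies $\|y_t-y'_t\|\le\rho/2$ at some time $t\ge n$ that is bounded independently of $N$. By (18), both trajectories then lie in the ball of Lemma 4 at all times $s=t,t+p,t+2p,\dots$. At these times,

$$\|y_{s+p}-y'_{s+p}\|\le\tfrac12\|y_s-y'_s\|+2C_1\eta .$$

After a number of steps depending on $\eta$ but not on $N$, the distance is at most $5C_1\eta$ at these times. It is at most $C_2\eta$ at the times in between, with $C_2$ independent of $N$ and $\eta$. Comparing any two trajectories with $y'$ gives $L^{(t)}\le4C_2^2\eta^2$. This completes the proof of Proposition 3. ∎
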